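# The Sample Complexity of Exact Rank Recovery for a Fixed Number of Maximum Entropy Bags on a Large Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy models of multi-instance data assign one distribution to each bag and describe what the bags share by the rank of a parameter matrix. We determine how many instances are needed to recover this rank. Consider a fixed number of bags on an alphabet of size $m\to\infty$. Suppose that the rank is at most $k\ge2$ and that the smallest nonzero singular value, weighted by the overlap of the bags, is at least a sufficiently small constant. Then $m\exp(-\Theta((\log m)^{1/k}))$ instances per bag are necessary and sufficient. This is less than $m/(\log m)^C$ for every $C$, so the rank can be found before the entropy of a single bag can be estimated. It is more than $m^{1-c}$ for every $c>0$. The rate is attained by a confidence-constrained estimator that has no tuning parameter and runs in time polynomial in $m$. We also show that the cost of testing a given low-rank structure depends on the arithmetic of its loadings. For example, testing $p_2\propto p_1^{\alpha}$ at a small fixed separation takes $m\exp(-\Theta(\sqrt{\log m}))$ instances for $\alpha=1/\sqrt2$, and at most $m^{1-c(\alpha)}$ for rational $\alpha$.

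## I. Introduction

A document is commonly treated as a bag of words, and an image as a bag of quantized patches. Each bag is then a sample from its own distribution, and one would like to know how many common factors generate these distributions. Behmardi, Briggs, Fern and Raich [1] model the bags by maximum entropy densities whose natural parameters form a low-rank matrix. They minimize the rank, or the nuclear norm, over a likelihood confidence set, and they study exact rank recovery through empirical phase diagrams. The same rank governs the expressiveness of softmax language models [2]. We ask for the smallest bag size at which any method can recover it.

Earlier theory for low-rank models assumes enough data to estimate the matrix. Rank consistency of the nuclear norm is characterized in fixed dimension in [3]. Error bounds for low-rank natural parameters [4], [5] and low-rank probability matrices [6], [7] become informative when the sample size reaches the number of parameters. For a fixed number of bags on $m$ symbols, this means order $m$ instances.

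Distribution testing shows that some properties are visible sooner. Equality of two unknown distributions can be tested with $\Theta(m^{2/3})$ samples [8], [9], and as many suffice to test whether one distribution is a mixture of two others [10]. Estimating entropy takes $\Theta(m/\log m)$ samples [11], [12]. Rényi entropy of order above one needs polynomially fewer samples for integer orders than for other orders [13]. Low maximum entropy rank is a multiplicative relation among probabilities, with real exponents, and its sample complexity falls strictly between the polynomial and logarithmic savings of these examples. We do not know of an earlier distribution testing problem with such a rate.

We use several existing ideas. Minimizing complexity over a confidence set appears in [14] and [1]. Fingerprints, linear programs over histograms, moment matching, and the masking of rare symbols by frequent ones come from [8], [11], [12], [15]. The closest analytic work is that of Coman and Poletsky [16] and Kadyrov and Lawrence [17], who relate polynomial inequalities on exponential curves to Diophantine approximation. Our problem needs two further constructions. One is a polynomial that is very small on an exponential surface and equals one at a prescribed point off it, uniformly in the exponents. The other is a signed measure on the surface that matches arbitrarily many moments of such a point while its mass and first moments stay bounded.

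For a fixed number of bags and a small fixed signal strength, the paper gives 1) a tuning-free confidence-constrained rank estimator, 2) a polynomial-time implementation, 3) a lower bound for all estimators that matches up to the constant in the exponent, and 4) bounds for rational and for generic loadings, which quantify the value of additional bags.

## II. Problem statement

There are $N\ge2$ independent bags. Bag $i$ contains $n$ i.i.d. instances from a strictly positive distribution $p_i$ on $\{1,\dots,m\}$. With indicator basis functions, the model of [1] is
$$p_i(x)=\exp(\Lambda_{xi}-Z_i),\qquad \Lambda\in\mathbb R^{m\times N}.$$
Write $P=(p_1,\dots,p_N)$, $p(x)=(p_i(x))_{i\le N}$ and $y(x)=\log p(x)$. Functions act on vectors coordinatewise.

The *loading space* $V(P)\subseteq\mathbb R^N$ is the span of the differences $y(x)-y(\tilde x)$. Its dimension, $\operatorname{rank}(P)$, is the least rank of a matrix $\Lambda$ representing $P$. It is also the rank of the parameter matrix in any minimal basis that represents $P$, so our upper bounds apply to all such bases on $m$ symbols.

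Rank recovery requires a lower bound on the signal. Let $w(x)=\min_ip_i(x)$ be the overlap of the bags. For a subspace $V$, define, with Euclidean distance,
$$\Delta(P,V)^2=\min_{b\in\mathbb R^N}\sum_xw(x)\operatorname{dist}(y(x),b+V)^2,\qquad \sigma(P)=\min_{\dim V<\operatorname{rank}(P)}\Delta(P,V).$$
We put $\sigma(P)=\infty$ at rank zero. Otherwise $\sigma(P)$ is the smallest nonzero singular value of the matrix with rows $\sqrt{w(x)}\,(y(x)-\bar y)$, where $\bar y$ is the $w$-weighted mean.

Throughout, $N$ and $\epsilon\in(0,1]$ are fixed and $m\to\infty$. We study two sample sizes.

- $n_k(m)$ is the least $n$ for which some estimator returns $\operatorname{rank}(P)$ with probability at least $2/3$ whenever $\operatorname{rank}(P)\le k$ and $\sigma(P)\ge\epsilon$.
- $n_V(m)$ is the least $n$ for which some test distinguishes $V(P)\subseteq V$ from $\Delta(P,V)\ge\epsilon$ with both error probabilities at most $1/3$.

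*Notation.* For vectors, $|u|$ is the $\ell_1$ norm, $\|u\|$ is the maximum norm, and $\|u\|_{\mathbb T}$ is the distance to the integer lattice in the maximum norm. We write $z^v=\prod_iz_i^{v_i}$ and $v!=\prod_iv_i!$, and $\mathbb N$ includes zero. The norm $\|\cdot\|_1$ denotes the sum of the absolute coefficients of a Laurent polynomial, or the total variation norm of a signed measure.

Let $\dim V=r<N$ and $s=N-r$. Choose a minor of largest absolute value in a basis of $V$ and apply Cramer's rule. After permuting the bags, this gives
$$V=\{u=(u',u'')\in\mathbb R^r\times\mathbb R^s:\ u''=Au'\},\qquad A\in[-1,1]^{s\times r}.\tag{1}$$
A translate of $V$ is called a *flat*.

## III. Confidence-constrained fingerprint matching (CFM)

The estimators of [1] minimize the rank or nuclear norm of $\Lambda$ subject to $\sum_in\,\mathrm{KL}(\hat p_i\|p_i)\le aNm/2$, where $a\ge1$ and $\hat p_i$ is the maximum likelihood fit. Every distribution is within divergence $\log m$ of the uniform one. Hence both estimators return $\Lambda=0$ on all data when $n\le m/(2\log m)$. We keep the confidence-constrained principle and change the confidence set.

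### A. The confidence set

Let $\bar n$ be the largest power of two not exceeding $n/2$. Draw independent $n_i\sim\mathrm{Poisson}(\bar n)$ and keep the first $\min(n_i,n)$ instances of bag $i$. For each $t\in\{1,2,4,\dots,\bar n\}$, assign the kept instances independently and uniformly to $\bar n/t$ batches. This is a form of the symbol splitting of [18].

Each pair consisting of a symbol and a batch now has a vector of $N$ counts. For $v\in\mathbb N^N\setminus\{0\}$, let $\hat\Phi_{t,v}$ be the number of pairs with count vector $v$, divided by $\bar n$. Its population counterpart is
$$\Phi_{t,v}(P)=\frac1t\sum_xe^{-t|p(x)|}\frac{(tp(x))^v}{v!}.\tag{2}$$
The confidence set and the CFM estimator are
$$\mathcal C=\Big\{\tilde P:\ \sup_{t,v}|\Phi_{t,v}(\tilde P)-\hat\Phi_{t,v}|\le n^{-1/3}\Big\},\qquad \hat k=\min_{\tilde P\in\mathcal C}\operatorname{rank}(\tilde P),$$
with $\hat k=N$ if $\mathcal C$ is empty. Neither $k$ nor $\epsilon$ is an input.

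**Theorem 1.** *(a) For every $P$ and $n\ge2$, the event $P\in\mathcal C$ has probability at least $1-4Nn^{-1/3}\log_2n-Ne^{-n/6}$. On this event, $\hat k\le\operatorname{rank}(P)$.*

*(b) There is $c=c(N)>0$ with the following property. Let $2\le k\le N$, $m\ge m_0(N,\epsilon)$ and*
$$n\ge m\exp\big(-c(\log m)^{1/k}\big).$$
*If $\operatorname{rank}(P)\le k$ and $\sigma(P)\ge\epsilon$, then $\hat k=\operatorname{rank}(P)$ on the event $P\in\mathcal C$.*

The proof is in Appendix B. No bound on the entries of $\Lambda$ is assumed.

### B. A polynomial-time algorithm (CFMA)

Extend (2) to finitely supported measures $\mu\ge0$ on $[0,1]^N$ by
$$\Phi_{t,v}(\mu)=\frac1t\int e^{-t|z|}\frac{(tz)^v}{v!}\,d\mu(z).$$
A collection $P$ corresponds to $\mu=\sum_x\delta_{p(x)}$, which satisfies
$$\int d\mu\le m,\qquad \int z_i\,d\mu\le1\quad(i\le N).\tag{3}$$

**Algorithm 1 (CFMA).** For $r=0,\dots,N-1$:

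1. Enumerate the flats $y''=b+Ay'$ of dimension $r$, over all choices of the $r$ coordinates $y'$. The entries of $A$ lie in $[-1,1]$, those of $b$ lie in $[-2N\log m,2N\log m]$, and all are multiples of $m^{-4}$.
2. For each flat, list the points $z\in(m^{-6}\mathbb Z\cap[0,1])^N$ with $\min_iz_i\le m^{-2}$ or $\|\log z''-b-A\log z'\|\le m^{-3}$.
3. By linear programming, seek $\mu\ge0$ on this list that satisfies (3) and $|\Phi_{t,v}(\mu)-\hat\Phi_{t,v}|\le2n^{-1/3}$ for all $t$ and $0<|v|\le\log m$. If one exists, return $r$.

If no program is feasible, return $N$.

**Theorem 2.** *For $n\le m$, CFMA runs in time $m^{O(N^2)}$ and its output satisfies Theorem 1(b).*

The proof is in Appendix B. Larger bags can be truncated to $m$ instances.

## IV. Phase diagram analysis

### A. Dependence on the rank

No estimator improves on Theorem 1 beyond the constant in the exponent.

**Theorem 3.** *For each $k\ge2$ there are $\epsilon_k,C_k>0$ such that, for fixed $N\ge k$, fixed $\epsilon\le\epsilon_k$ and all large $m$,*
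$$m\exp\big(-C_k(\log m)^{1/k}\big)\ \le\ n_k(m)\ \le\ m\exp\big(-c_N(\log m)^{1/k}\big),$$
*where $c_N>0$ depends only on $N$.*

The upper bound follows from Theorem 1, and the lower bound is proved in Appendix C. In the hard instances every probability is $m^{-1+o(1)}$, and both candidate loading spaces may be revealed to the estimator.

### B. Dependence on the loadings and the number of bags

Rank recovery must exclude every loading space of too small a dimension. These spaces differ greatly in difficulty.

**Theorem 4.** *Fix a subspace $V\subset\mathbb R^N$ of dimension $r$, where $1\le r<N$, and let $m\to\infty$.*

*(a) For every $V$, $n_V(m)\le m\exp(-c_N(\log m)^{1/(r+1)})$.*

*(b) For almost every $V$ that contains a vector with positive entries, and every $\epsilon\le\epsilon_0(V)$,*
$$n_V(m)=m\exp\big(-(\log m)^{1-r/N+o(1)}\big).$$

*(c) If $V$ has a rational basis, then $n_V(m)\le m^{1-c(V)}$ for some $c(V)>0$.*

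*Each upper bound is attained by accepting when $\mathcal C$ contains some $\tilde P$ with $V(\tilde P)\subseteq V$.*

The proof is in Appendices B and C. "Almost every" refers to the invariant measure on the Grassmannian. The positivity condition allows a symbol to be frequent in all bags at once, and it is used only in the lower bound.

### C. Discussion

Take $N=2$ and $V=\operatorname{span}\{(1,\alpha)\}$. The null hypothesis is $p_2\propto p_1^\alpha$, so the second bag is the first at another temperature. For rational $\alpha$, Theorem 4(c) saves a power of $m$. For $\alpha=1/\sqrt2$, which is the space used to prove Theorem 3 with $k=2$, we get $n_V(m)=m\exp(-\Theta(\sqrt{\log m}))$ for small fixed $\epsilon$.

An informal count explains the exponents. With $n=me^{-T}$, a symbol of probability $1/m$ is seen $D$ times with probability roughly $e^{-DT}$. Moments of degree $D$ are therefore observable up to $DT\approx\log m$. Symbols that are $e^T$ times more frequent dominate these moments, unless the test polynomial is about $e^{-DT}$ on the null surface. On a surface of dimension $r$, this imposes about $(DT)^r$ conditions on $D^N$ coefficients. Balancing the two gives $T\approx(\log m)^{1-r/N}$. In the worst case only $r+1$ bags are informative, and the exponent becomes $1/(r+1)$.

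## V. Conclusion

For a fixed number of bags on $m$ symbols and a small fixed signal strength, exact recovery of a rank at most $k$ takes $m\exp(-\Theta((\log m)^{1/k}))$ instances per bag. The confidence-constrained approach attains this rate once the likelihood ball is replaced by a fingerprint ball.

The results are asymptotic, and CFMA is not intended as a practical algorithm. Open directions include the constant in the exponent, a number of bags growing with $m$, and continuous instance spaces. We have shown that the nuclear norm program of [1] fails at the optimal sample size, but we have not characterized when it succeeds with larger bags.

## Appendix A. Construction of the auxiliary polynomial

The first lemma is a standard kind of interpolation estimate for separated nodes, in the spirit of Ingham [19].

**Lemma 1.** *Let $X\subset\mathbb R^d/\mathbb Z^d$ be $\delta$-separated in $\|\cdot\|_{\mathbb T}$, and let $a:X\to\mathbb C$. There is a polynomial $h$ with exponents in $[0,4(d+1)/\delta]^d$ such that $h(e^{2\pi\mathrm i\xi})=a(\xi)$ on $X$ and $\|h\|_1\le2|X|\max|a|$.*

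*Proof.* Put $M=\lceil4/\delta\rceil$ and
$$S(\xi)=\prod_{l=1}^d\Big(\frac1M\sum_{j=0}^{M-1}e^{2\pi\mathrm ij\xi_l}\Big)^{d+1}.$$
Then $S(0)=1$, the coefficient norm of $S$ is one, and $|S(\xi)|\le(2M\|\xi\|_{\mathbb T})^{-d-1}$. At most $2^{(l+3)d}$ points of $X$ lie within distance $2^{l+1}\delta$ of a given point. Thus, for $\xi\in X$,
$$\sum_{\tilde\xi\in X\setminus\{\xi\}}|S(\xi-\tilde\xi)|\le\sum_{l\ge0}2^{(l+3)d}(2^{l+1}M\delta)^{-d-1}\le\frac14.$$
The matrix $[S(\xi-\tilde\xi)]$ therefore has an inverse of $\ell_\infty$ operator norm at most two. A combination of the translates $S(\cdot-\tilde\xi)$ gives $h$. ∎

Put $\epsilon_1=\epsilon/(2N)$ and $K=4/\epsilon_1$. Call integers $T\ge1$ and $D\ge3$ *admissible* for the matrix $A$ in (1) if the following holds. For every $\theta\in\mathbb R^s$ with $\|\theta\|\ge\epsilon_1$, there is a Laurent polynomial $g$ with exponents in $[-D,D]^s$ such that
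$$g(\mathbf1)=1,\qquad g(e^{\theta+2\pi\mathrm iAq})=0\quad(q\in\mathbb Z^r,\ \|q\|\le T),\tag{4}$$
$$\|g\|_1\le K^D,\qquad |g(e^{\theta+\mathrm i\varphi})|\le K^D\quad(\varphi\in\mathbb R^s).\tag{5}$$

**Lemma 2.** *The pair $(T,D)$ is admissible in each of these cases.*

*(a) $A$ is arbitrary and $D\ge\max\{3,(2T+1)^r\}$.*

*(b) $\|Aq\|_{\mathbb T}\ge c_0\|q\|^{-\kappa}$ for all nonzero integer vectors $q$, where $c_0,\kappa>0$; $T$ is large; and $D=\lceil CT^\kappa\rceil$ for a suitable $C$ independent of $T$.*

*(c) $A$ is rational and $D\ge3$ is a common denominator of its entries.*

*Proof.* Choose $j$ with $|\theta_j|=\|\theta\|$. For (a) and (c), let $\Omega$ be the set of values $e^{2\pi\mathrm i(Aq)_j}$ with $\|q\|\le T$, so that $|\Omega|\le D$. Take
$$g(z)=\prod_{\omega\in\Omega}\frac{z_j-e^{\theta_j}\omega}{1-e^{\theta_j}\omega}.$$
For each factor, both the coefficient norm and the modulus on $|z_j|=e^{\theta_j}$ are at most $2/(1-e^{-|\theta_j|})\le K$.

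For (b), the $J=(2T+1)^r$ points $Aq$ are $c_0(2T)^{-\kappa}$-separated modulo one. Let $M\asymp T^\kappa$ be an integer bound on the degrees in Lemma 1. Put
$$h_0(z)=z_j^{-(s+1)M\operatorname{sgn}\theta_j},\qquad Y=h_0(e^{-\theta})=e^{(s+1)M\|\theta\|}.$$
Let $h$ interpolate $h_0$ at the points $e^{2\pi\mathrm iAq}$, with $\|h\|_1\le2J$. For large $T$ we have $e^{M\epsilon_1}\ge4J$. Hence $z\mapsto h(e^{-\theta}z)$ has coefficient norm at most $2Je^{sM\|\theta\|}\le Y/2$. The Laurent polynomial
$$g(z)=\frac{(h_0-h)(e^{-\theta}z)}{(h_0-h)(e^{-\theta})}$$
satisfies (4), and both quantities in (5) are at most $3$. ∎

The next lemma turns $g$ into a polynomial that is small along an entire flat.

**Lemma 3.** *Let $(T,D)$ be admissible, $T\ge T_0(N)$ and $\|\theta\|\ge\epsilon_1$. There is a Laurent polynomial $Q$ with exponents in $[-ND,ND]^N$ such that $Q(\mathbf1)=1$, $\|Q\|_1\le K^D$, and*
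$$|Q(e^u)|\le K^De^{-DT+2D|u|}\quad\text{for all real }u\text{ with }u''=\theta+Au'.\tag{6}$$

*Proof.* For $r=0$ take $Q=g$. Let $r\ge1$. Let $\chi_1$ be the density of a sum of independent uniform variables, one on $[-\frac12,\frac12]$ and $DT$ on $[-\frac1T,\frac1T]$. It is continuous, it is supported in $[-D-\frac12,D+\frac12]$, and its integer translates sum to one. Set $\chi(\xi)=\prod_{l\le r}\chi_1(\xi_l)$ and
$$Q(z)=\sum_{v''\in\mathbb Z^s}g_{v''}\sum_{v'\in\mathbb Z^r}\chi(v'+A^\top v'')\,z^{(v',v'')},$$
where the $g_{v''}$ are the coefficients of $g$. The exponents have maximum norm at most $(s+1)D\le ND$. Since the translates of $\chi$ are nonnegative and sum to one, $Q(\mathbf1)=1$ and $\|Q\|_1=\|g\|_1$.

On the flat, $v\cdot u=(v'+A^\top v'')\cdot u'+v''\cdot\theta$. Let $\hat\chi(\zeta)=\int\chi(\xi)e^{\xi\cdot\zeta}d\xi$. Poisson summation in $v'$ gives
$$Q(e^u)=\sum_{q\in\mathbb Z^r}\hat\chi(u'-2\pi\mathrm iq)\,g(e^{\theta+2\pi\mathrm iAq}).\tag{7}$$
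The series converges absolutely by the following estimate. Each factor of $\hat\chi$ has the form
$$\hat\chi_1(\zeta)=\frac{\sinh(\zeta/2)}{\zeta/2}\Big(\frac{\sinh(\zeta/T)}{\zeta/T}\Big)^{DT},$$
so for real $\alpha$ and integer $j$,
$$|\hat\chi_1(\alpha-2\pi\mathrm ij)|\le e^{2D|\alpha|}\min\Big\{1,\Big(\frac T{2\pi|j|}\Big)^{DT}\Big\}.$$
The sum of the minimum over $|j|>T$ is at most $2T(2\pi)^{-DT}/(DT-1)\le(2\pi)^{-DT}$. Its sum over all $j$ is at most $2T+2$.

By (4), the terms of (7) with $\|q\|\le T$ vanish. By (5), the others contribute at most
$$K^D\,r(2T+2)^{r-1}(2\pi)^{-DT}e^{2D|u'|}.$$
This proves (6) for $T\ge T_0(N)$. ∎

## Appendix B. Proof of the upper bounds

### A. Separation of fingerprints

For a flat $F$, let $\mathcal M(F)$ be the set of finitely supported measures $\mu\ge0$ on $[0,1]^N$ that satisfy (3) and the following support condition. Each atom lies within $m^{-2}$, in the maximum norm, of $e^F$ or of a coordinate hyperplane.

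**Proposition 1.** *Let $\gamma=1/(24N^2)$ and $m\ge m_0(N,\epsilon)$. Let $V$ be as in (1), with $(T,D)$ admissible for $A$. Suppose that*
$$T\ge(\log m)^{1/(2N)},\qquad DT\le\tfrac18\log m,\qquad n\ge me^{-\gamma T}.$$
*If $\Delta(P,V)\ge\epsilon$, $F$ is a translate of $V$, and $\mu\in\mathcal M(F)$, then*
$$|\Phi_{t,v}(P)-\Phi_{t,v}(\mu)|\ge m^{-1/4}$$
*for some $t$ and some $v$ with $0<|v|\le\log m$.*

*Proof.* We find a cluster of symbols away from $F$, build a test function around it, and compare the two integrals of that function. All asymptotic estimates are uniform given $N$ and $\epsilon$. Note that $\log D\le\log\log m=o(T)$.

*Step 1: a cluster away from the flat.* Write $F=\{y''=b+Ay'\}$ and $\zeta(x)=y''(x)-b-Ay'(x)$. Since $\Delta(P,V)\ge\epsilon$,
$$\sum_xw(x)\|\zeta(x)-b_0\|^2\ge\epsilon^2/N\quad\text{for every }b_0\in\mathbb R^s.\tag{8}$$
Let $\eta=(\log m)^{-3}$. Call $x$ *regular* if $w(x)\ge\eta\max\{1/m,\|p(x)\|\}$. The irregular symbols have $w$-mass at most $(N+1)\eta$.

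We claim that the regular symbols with $\|\zeta(x)\|\ge\epsilon_1$ have $w$-mass at least $\eta$. Suppose not, and let $E$ consist of these symbols and all irregular ones. Then $w(E)\le(N+2)\eta$. Splitting the sum at $w(x)=m^{-2}$ gives
$$\sum_{x\in E}w(x)\log^2w(x)\le4(w(E)+1/m)\log^2m=o(1).$$
Since $\|\zeta(x)+b\|\le N\log(1/w(x))$, we get $\sum_Ew\|\zeta+b\|^2=o(1)$.

If $E$ is the whole alphabet, this contradicts (8) with $b_0=-b$. Otherwise, any symbol outside $E$ shows that $\|b\|=O(\log m)$. Then $\sum_xw\|\zeta\|^2\le\epsilon_1^2+o(1)$, which contradicts (8) with $b_0=0$. This proves the claim.

Regular symbols have $y(x)\in[-2\log m,0]^N$. Cover this box by cubes of side $\delta=1/(4N^2DK^D)$. There are $e^{o(DT)}$ cubes. So there is a set $B$ of regular symbols with $\|\zeta\|\ge\epsilon_1$ whose vectors $y(x)$ lie in one cube and for which
$$w(B)\ge e^{-o(DT)}.\tag{9}$$
Fix $x^*\in B$.

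*Step 2: the test function.* Let $t$ be the largest element of $\{1,2,4,\dots,\bar n\}$ with $t\|p(x^*)\|\le1$, and put $z^*=tp(x^*)$. Then $\|z^*\|\ge\min\{1/2,\bar n\eta/m\}$ and $z_i^*\ge\eta\|z^*\|$. Hence
$$e^{-2\gamma T}\le z_i^*\le1\qquad(i\le N).$$
Take $Q$ from Lemma 3 with $\theta=-\zeta(x^*)$. On the positive orthant define
$$f(z)=e^{-|z|}\,|Q(z/z^*)|^2\prod_i(z_i/z_i^*)^{4ND}=\sum_vf_v\,e^{-|z|}\frac{z^v}{v!}.$$
The coefficients $f_v$ are real, and the exponents lie in $[2ND,6ND]^N$. In particular, $0<|v|\le\log m$. The function $f$ is nonnegative and extends continuously by zero to the coordinate hyperplanes.

Put $H=(6ND)!\,e^{12\gamma NDT}$. By the choice of $\gamma$,
$$\sum_v|f_v|\le K^{2D}H^N=e^{(1/2+o(1))DT}\le e^{DT}.\tag{10}$$

*Step 3: its integral under $P$.* For $x\in B$, the vector $u=y(x)-y(x^*)$ has $\|u\|\le\delta$. Thus $|Q(e^u)-1|\le K^D(e^{N^2D\delta}-1)\le1/2$. Also $t\|p(x)\|\le2$ and $4ND|u|\le1$. It follows that $f(tp(x))\ge e^{-2N-1}/4$ and $1/t\ge w(x)/2$. By (9),
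$$\sum_vf_v\Phi_{t,v}(P)=\frac1t\sum_xf(tp(x))\ge e^{-o(DT)}.\tag{11}$$

*Step 4: its integral under $\mu$.* Let $z=te^y$ with $y\in F$. Then $u=\log(z/z^*)$ satisfies $u''=\theta+Au'$. By (6),
$$f(z)\le K^{2D}e^{-2DT}\prod_ie^{-z_i}(z_i/z_i^*)^{j_i},$$
where $j_i=4ND\pm4D$ according to the sign of $u_i$. These integers lie in $[1,6ND]$. Since $e^{-z_i}z_i^j\le j!\min(1,z_i)$ for $j\ge1$, each factor is at most $H\min(1,z_i)$. Using (10),
$$f(z)\le z_1e^{-DT}.$$
The same inequality holds on the coordinate hyperplanes.

Product Poisson laws with means $z$ and $\tilde z$ are at $\ell_1$ distance at most $2|z-\tilde z|$. So $f$ is $2e^{DT}$-Lipschitz in $\ell_1$, again by (10). Each atom $z$ of $\mu$ therefore satisfies $f(tz)/t\le z_1e^{-DT}+3Ne^{DT}m^{-2}$. By (3) and $e^{DT}\le m^{1/8}$,
$$\sum_vf_v\Phi_{t,v}(\mu)\le e^{-DT}+3Nm^{-7/8}\le2e^{-DT}.\tag{12}$$
The left sides of (11) and (12) differ by at least $e^{-DT}$. By (10), some coordinate of the two fingerprints differs by at least $e^{-2DT}\ge m^{-1/4}$. ∎

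### B. Proof of Theorem 1

Extend each bag to an infinite i.i.d. sequence and keep exactly $n_i$ instances. By the Poisson tail bound, this changes $\hat\Phi$ with probability at most $Ne^{-n/6}$.

For each $t$, the counts indexed by bag, symbol and batch are now independent Poisson variables with means $tp_i(x)$. So $\bar n\hat\Phi_{t,v}$ is a sum of independent indicators with total mean $\bar n\Phi_{t,v}(P)$. Moreover,
$$\sum_{v\ne0}\Phi_{t,v}(P)=\frac1t\sum_x(1-e^{-t|p(x)|})\le N.$$
There are at most $\log_2n$ values of $t$, and $\bar n>n/4$. Hence
$$\mathbb E\sum_{t,v}(\hat\Phi_{t,v}-\Phi_{t,v}(P))^2\le\frac{4N\log_2n}n.$$
Markov's inequality proves (a).

For (b), let $T$ be the largest integer with $T(2T+1)^{k-1}\le\frac18\log m$, and let $D=(2T+1)^{k-1}$. Then $T\asymp(\log m)^{1/k}$. By Lemma 2(a), the pair is admissible for every subspace of dimension less than $k$. Choose $c$ so that $n\ge me^{-\gamma T}$. Then $n\ge m^{7/8}$, and for large $m$,
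$$3n^{-1/3}<m^{-1/4}.\tag{13}$$

Suppose that $P,\tilde P\in\mathcal C$ and $\operatorname{rank}(\tilde P)<\operatorname{rank}(P)$. Then $\Delta(P,V(\tilde P))\ge\epsilon$, and $\sum_x\delta_{\tilde p(x)}\in\mathcal M(F)$ for a translate $F$ of $V(\tilde P)$. The two fingerprints differ by at most $2n^{-1/3}$. This contradicts Proposition 1 and (13). ∎

### C. Proof of Theorem 2

Assume $P\in\mathcal C$. A feasible measure for an enumerated flat $F$ belongs to $\mathcal M(F)$. For $|v|\le\log m$, its fingerprint is within $3n^{-1/3}$ of that of $P$. By Proposition 1 and (13), no program with $r<\operatorname{rank}(P)$ is feasible.

Now let $r=\operatorname{rank}(P)<N$. Round every $p(x)$ down to the grid. This preserves (3) and changes each $\Phi_{t,v}$ by at most $2Nm^{-5}=o(n^{-1/3})$. Symbols with $w(x)\le m^{-2}$ give points that are on every list.

If any other symbol exists, the true flat has a representation $y''=b+Ay'$ with $A$ as in (1) and $\|b\|\le2N\log m$. Round $A$ and $b$ toward zero. For every symbol with $w(x)>m^{-2}$, the rounded point satisfies the rounded equation up to $O(m^{-4}\log m)$. So it is on the list for that flat, and the corresponding program is feasible.

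The number and sizes of the programs are $m^{O(N^2)}$. All comparisons involving irrational quantities have inverse polynomial slack, so $O(\log m)$ bits of precision suffice. ∎

### D. Upper bounds in Theorem 4

Under the null hypothesis, the test accepts whenever $P\in\mathcal C$. Under the alternative, Proposition 1 and (13) show that it rejects whenever $P\in\mathcal C$, provided $n\ge me^{-\gamma T}$. It remains to take $T$ as large as Lemma 2 and the constraint $DT\le\frac18\log m$ allow.

Lemma 2(a) gives $T\asymp(\log m)^{1/(r+1)}$, and Lemma 2(c) gives $T\asymp\log m$.

For part (b), let $A$ be uniform on $[-1,1]^{s\times r}$. For each integer vector $q\ne0$, the vector $Aq$ is uniform modulo one. If $\kappa>r/s$, then $\sum_{q\ne0}\|q\|^{-\kappa s}<\infty$. By the Borel–Cantelli lemma, almost every $A$ satisfies the hypothesis of Lemma 2(b). This gives $T\asymp(\log m)^{1/(1+\kappa)}$, and the exponent tends to $1-r/N$ as $\kappa\downarrow r/s$. Finitely many charts (1) cover the Grassmannian, so the conclusion holds for almost every $V$. ∎

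## Appendix C. Proof of the lower bounds

Fix $V$ as in (1), with $1\le r<N$, and assume that it contains a vector $u^+$ whose entries are all at least one. Fix $\kappa>0$ and $\beta\ge0$, and put $\psi(\ell)=\ell^\kappa(\log_2(2\ell))^\beta$. Assume that, for some $c_0>0$,
$$\|A^\top q\|_{\mathbb T}\ge c_0/\psi(\|q\|)\qquad(q\in\mathbb Z^s\setminus\{0\}).\tag{14}$$
Constants in this appendix depend only on these data. Let $u^*=(0,\dots,0,1)$, which is not in $V$.

### A. Matching moments from inside the subspace

**Lemma 4.** *There is $C_1\ge1$ with the following property. For every integer $\ell\ge1$ and all real numbers $a_v$, indexed by $v\in\mathbb N^N$ with $|v|\le\ell$, there is a finitely supported signed measure $\tau$ on $V\cap\{\|u\|\le C_1\psi(\ell)\}$ such that*
$$\int e^{v\cdot u}d\tau=a_v\quad(|v|\le\ell),\qquad\|\tau\|_1\le e^{C_1\ell\psi(\ell)}\max_v|a_v|.$$

*Proof.* The vectors $\omega_v=v'+A^\top v''$ lie in $[-\ell,\ell]^r$. By (14), they are $\min\{1,c_0/\psi(\ell)\}$-separated. Define $\xi_v\in[\frac16,\frac14]^r$ by
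$$\cos(2\pi\xi_v)=\exp(\omega_v/\ell-2\cdot\mathbf1).$$
These points, together with all their coordinatewise sign changes, are $c/(\ell\psi(\ell))$-separated modulo one.

Use Lemma 1 to interpolate $a_v$ at every copy of $\xi_v$. Average the interpolant over sign changes and take its real part. The averaging turns each exponential $e^{2\pi\mathrm ij\cdot\xi}$ into $\prod_l\cos(2\pi j_l\xi_l)$, a product of Chebyshev polynomials in the variables $\cos(2\pi\xi_l)$. A Chebyshev polynomial of degree $d$ has coefficient norm at most $3^d$.

We obtain a real polynomial $G(z)=\sum_jG_jz^j$ in $r$ variables, of degree $O(\ell\psi(\ell))$, with
$$G(\cos(2\pi\xi_v))=a_v,\qquad\|G\|_1\le e^{O(\ell\psi(\ell))}\max_v|a_v|.$$
Let $\tau$ put mass $G_je^{-2|j|}$ at $(j/\ell,Aj/\ell)\in V$. Then $\int e^{v\cdot u}d\tau=\sum_jG_je^{j\cdot\omega_v/\ell-2|j|}=a_v$. ∎

The mass in Lemma 4 is too large to give a constant signal strength. We reduce it by correcting the higher moments farther and farther along $u^+$.

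**Lemma 5.** *There is $C_2$ such that, for every power of two $L$, some finitely supported signed measure $\tau$ on $V\cap\{\|u\|\le C_2\psi(L)\}$ satisfies*
$$\int e^{v\cdot u}d\tau=e^{v\cdot u^*}\quad(v\in\mathbb N^N,\ |v|\le L),\qquad\int(1+|e^u|)\,d|\tau|\le C_2.$$

*Proof.* Put $T_j=\psi(2^j)$, $h_0=C_1$ and $h_j=h_{j-1}+(3C_1+2)T_j$. Since $T_j\ge2^\kappa T_{j-1}$, we have $h_j=O(T_j)$.

We construct measures $\tau_j$ on $V$ so that the remainder $\rho_j=\delta_{u^*}-\tau_0-\dots-\tau_j$ has two properties:

- $\int e^{v\cdot u}d\rho_j=0$ for $|v|\le2^j$;
- $u\le h_ju^+$ coordinatewise on the support of $\rho_j$.

Lemma 4 with $\ell=1$ supplies $\tau_0$. For $j\ge1$, put
$$b_j=h_{j-1}+(2C_1+2)T_j,\qquad a_v=\int e^{v\cdot(u-b_ju^+)}d\rho_{j-1}\quad(|v|\le2^j).$$
If $|v|\le2^{j-1}$, then $a_v=0$. Otherwise $v\cdot u^+\ge2^{j-1}$, and
$$|a_v|\le\|\rho_{j-1}\|_1e^{-(C_1+1)2^jT_j}.$$
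Apply Lemma 4 with $\ell=2^j$, and let $\tau_j$ be the resulting measure translated by $b_ju^+$. Both properties then hold for $\rho_j$. Moreover,
$$\|\tau_j\|_1\le e^{-2^jT_j}\|\rho_{j-1}\|_1,$$
and $\|u\|=O(T_j)$ on the support of $\tau_j$.

The product $\prod_j(1+e^{-2^jT_j})$ converges, so the norms $\|\rho_j\|_1$ are bounded. Therefore
$$\int(1+|e^u|)\,d|\tau_j|\le\exp\big(-2^jT_j+O(T_j)\big),$$
which is summable in $j$. Take $\tau=\sum_{j\le\log_2L}\tau_j$. ∎

### B. Two indistinguishable priors

**Proposition 2.** *There are $\epsilon_0,C>0$ and, for all large $m$, two priors on $P$ with the following properties.*

*(i) Under each prior, with probability at least $0.98$, we have $\sigma(P)\ge\epsilon_0$ and the loading space is as follows: $V(P)=V$ under the first prior, and $V(P)=V+\mathbb Ru^*$ under the second.*

*(ii) The two marginal laws of the data are at total variation distance $o(1)$ if*
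$$n\le m\exp\big(-C(\log m)^{\kappa/(1+\kappa)}(\log\log m)^\beta\big).\tag{15}$$

*Appending bags with the uniform distribution preserves the two ranks, the bound on $\sigma(P)$, and (ii).*

*Proof.* Let $L$ be the least power of two with $L\psi(L)\ge2\log m$, and put $T=\psi(L)$. Then
$$T=O\big((\log m)^{\kappa/(1+\kappa)}(\log\log m)^\beta\big).$$
Take $\tau=\tau^+-\tau^-$ from Lemma 5. Let $\nu$ put unit mass at $0$ and at each vector of a fixed basis of $V$. Since $\int d\tau=1$, the same normalizing constant $M_0=O(1)$ makes both
$$\nu_0=(\nu+\tau^+)/M_0\quad\text{and}\quad\nu_1=(\nu+\tau^-+\delta_{u^*})/M_0$$
probability measures. They give the same integral to $e^{v\cdot u}$ for $|v|\le L$, and $\int|e^u|\,d\nu_j=O(1)$.

For prior $j\in\{0,1\}$, draw $u(1),\dots,u(m)$ i.i.d. from $\nu_j$ and set
$$p_i(x)=e^{u_i(x)}/W_i,\qquad W_i=\sum_xe^{u_i(x)}.$$
Normalization only translates the vectors $u(x)$. So $V(P)$ is contained in the space named in (i).

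Call the atoms of $\nu$ *anchors*, together with $u^*$ when $j=1$. With probability $1-o(1)$, each anchor is drawn at least $m/(2M_0)$ times. By Markov's inequality, $\sum_iW_i\le C_3m$ with probability at least $0.99$. On both events, every symbol placed at an anchor has $w(x)\ge c/m$, even after uniform bags are appended. Each anchor thus carries $w$-mass bounded below by a constant. The anchors are fixed and affinely independent, and they span the stated space. This proves (i).

For (ii), it suffices to consider the largest $n$ satisfying (15), which tends to infinity. Put $z(x)=(4M_0n/m)e^{u(x)}$. Consider the experiment that observes independent Poisson counts with means $z_i(x)$.

When the anchor $0$ is drawn at least $m/(2M_0)$ times, each bag has expected total count at least $2n$. So all totals are at least $n$ with probability $1-o(1)$. Ordering each bag at random and keeping $n$ instances then simulates the original experiment, up to total variation error $o(1)$. It remains to compare the two laws of the Poisson counts.

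If $C$ is large, then $|z|\le e^{-T}/2$ on the supports of $\nu_0$ and $\nu_1$. Expand $e^{-|z|}$ in its power series and use the matching moments. The $\ell_1$ distance between the two laws of one symbol's count vector is
$$\sum_v\frac1{v!}\Big|\int e^{-|z|}z^v\,d(\nu_0-\nu_1)\Big|\le\sum_{|v|>L}\frac{2^{|v|}}{v!}\int z^v\,d(\nu_0+\nu_1)\le2\sum_{l>L}\frac{e^{-lT}}{l!}\le\frac6{m^2}.$$
The $m$ count vectors are independent under each prior, so the full distance is $O(1/m)$. Uniform bags have the same law under both priors and do not change this distance. ∎

Suppose a procedure errs with probability at most $1/3$ on every collection described in (i). Its average errors under the two priors then sum to at most $2(1/3+0.02)<1$. Under (15), property (ii) forces this sum to be at least $1-o(1)$. So no such procedure exists for large $m$.

### C. Proof of Theorem 3

We use the following classical theorem [20, Ch. II, §4]. If $1,\alpha_1,\dots,\alpha_r$ is a basis of a real number field of degree $r+1$, then there is $c_0>0$ such that
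$$\|q(\alpha_1,\dots,\alpha_r)\|_{\mathbb T}\ge c_0|q|^{-1/r}\quad\text{for all nonzero integers }q.$$

Start with $k$ bags, $r=k-1$, and
$$A=(2^{-1/k},2^{-2/k},\dots,2^{-(k-1)/k}).$$
The space $V$ contains a vector with positive entries. The theorem above, applied to $\mathbb Q(2^{1/k})$, gives (14) with $\kappa=1/(k-1)$ and $\beta=0$. Then $\kappa/(1+\kappa)=1/k$. Apply Proposition 2 and append $N-k$ uniform bags. The two ranks are $k-1$ and $k$, and all constants depend only on $k$. ∎

### D. Lower bound in Theorem 4(b)

Take $\kappa=s/r$ and $\beta=2$. Then
$$\sum_{q\in\mathbb Z^s\setminus\{0\}}\psi(\|q\|)^{-r}<\infty.$$
By the Borel–Cantelli argument of Appendix B, (14) holds for almost every $A$. Here $\kappa/(1+\kappa)=1-r/N$. On the event in Proposition 2(i), the first prior satisfies $V(P)=V$, and the second satisfies $\Delta(P,V)\ge\sigma(P)\ge\epsilon_0$. Hence, for $\epsilon\le\epsilon_0$ and large $m$,
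$$n_V(m)\ge m\exp\big(-C(\log m)^{1-r/N}(\log\log m)^2\big).\qquad∎$$
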